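# A Converse of the Two-Fund Theorem in the Theory of Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-variance investors can be served by two mutual funds in every market. We ask which other preferences have this property, assuming neither expected utility nor a probability measure. First, consider a continuously differentiable, strictly quasiconcave utility on a finite set of at least four states that increases along rays. If two funds suffice in every market, then on each connected region where expansion paths are not rays, the utility is locally a function of one linear form and one quadratic form. Under a boundary condition, the converse holds. Second, let investors also differ in sure income, with capital of either sign. Consider a continuous convex preference on a space of dimension at least four that strictly favors diversification and allows every risk to be compensated by money. Two funds then suffice if and only if the preference is constant risk averse or is a mean-variance preference with a subjective mean and variance. If it is also monotone, law invariant, and continuous on an atomless $\mathcal L^2$, only coherent risk measures remain.

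**KEY WORDS:** theory of choice, two-fund theorem, mean-deviation analysis, coherent risk measures, incomplete markets

## 1. INTRODUCTION

An institution that invests for others must decide how many funds to offer. The answer depends on how its clients' choices change with their means.

As an illustration, consider a pension plan whose members share a preference relation but contribute different amounts. The market need not be complete or contain a riskless asset. If the preference is *homothetic*, all members want the same proportions, and one fund is enough. If it depends only on the mean and variance, the proportions may vary, but two funds are enough.$^{(1,2,3)}$ The first model denies that the size of the stakes matters, and the second can prefer less to more. Is there a third model for which two funds always suffice?

This question arises in the program of Grechuk, Molyboha, and Zabarankin.$^{(4)}$ They axiomatized the mean-deviation model $V(E[X],\mathcal D(X))$ as a common generalization of mean-variance analysis and coherent risk measures,$^{(5)}$ and determined when it is monotone. Han et al.$^{(6)}$ developed the cash-additive case. The model retains the one-fund theorem for markets with a riskless asset.$^{(7)}$ These results do not say whether this model, or any other replacement for mean-variance analysis, retains the two-fund theorem.

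For expected utility, Cass and Stiglitz$^{(8)}$ showed that two-fund separation in all markets requires quadratic utility or constant relative risk aversion. Schachermayer et al.$^{(9)}$ proved a related result in continuous time. For general preferences, Lewbel and Perraudin$^{(10)}$ characterized separation in *complete* markets by the rank of demand, and Dybvig and Liu$^{(11)}$ described the utility functions that separate with any number of funds there. Complete markets, however, admit a large class of preferences (see Example 1). Ross$^{(12)}$ restricted distributions instead of preferences, while Epstein$^{(13)}$ and Qu$^{(14)}$ derived mean-variance preferences from axioms of a different kind. To our knowledge, separation in all markets has not been characterized outside expected utility.

This work gives two characterizations. Proposition 6 treats smooth, strictly convex preferences when investors differ only in capital. Proposition 7 treats strictly diversifying, possibly nonsmooth preferences when investors also differ in sure income. Under the axioms of Section 2, the results are:

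$$
\begin{array}{lcl}
\textit{two funds for all capitals}&\Longleftrightarrow&\textit{piecewise homothetic or linear-quadratic}\\[2pt]
\textit{two funds for all capitals and incomes}&\Longleftrightarrow&\textit{constant risk averse or mean-variance}
\end{array}
$$

In both, the linear and quadratic forms are derived from portfolio choices. In the first, even the outcome that acts as a riskless asset is derived.

The proofs use two classical ideas: a doubly ruled surface is a plane or a quadric, and a map preserving lines is projective. Local forms of the latter are known for injective maps,$^{(15)}$ and we prove the noninjective form needed here. The conclusions are related to the Blaschke–Kakutani characterization of Euclidean norms,$^{(16)}$ but no norm or deviation measure is given at the outset.

Section 2 states the axioms. Section 3 gives the projective tool, which is proved in the Appendix. Section 4 proves the main results, and Section 5 applies them.

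## 2. PREFERENCES AND MARKETS

Outcomes belong to a real vector space $\mathcal E$ of functions on a set of states. The value of a linear functional, or *price*, $p$ at $X$ is written $p\cdot X$. A *plane* is a two-dimensional linear subspace. A preference relation $\succeq$ on $\mathcal X\subseteq\mathcal E$ is represented by a utility functional $U$.

A *market* is a finite-dimensional subspace $M\subseteq\mathcal E$ with a price $\pi$ on $M$. An investor with capital $w$ and sure income $c$ solves

$$\max U(c+X)\quad\text{subject to}\quad X\in M,\quad \pi\cdot X=w,\quad c+X\in\mathcal X. \tag{1}$$

**Definition 1:** A preference has the *two-fund property* if, in every market, the solutions of (1) for $c=0$ and all $w>0$ span at most two dimensions. It has the *extended two-fund property* if the same holds for the solutions for all $c\in\mathbb R$ and $w\ne0$.

Parameters for which (1) has no solution impose no condition. The first characterization uses the following axioms.

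**Axiom B1 (smoothness):** $\mathcal X$ is an open convex subset of $\mathcal E=\mathbb R^n$, $U$ is continuously differentiable, and $\nabla U(X)\cdot X>0$ on $\mathcal X$.

**Axiom B2 (strict convexity):** $U$ is strictly quasiconcave.

**Axiom B3 (boundary condition):** $\mathcal X$ is a cone, every ray in it meets every indifference set, and the sets $\{Y:Y\succeq X\}$ are closed in $\mathbb R^n$.

B3 is needed only for sufficiency. The second characterization replaces B1–B3 by two other axioms.

**Axiom B4 (compensation):** $\mathcal X=\mathcal E$ contains the constants, $U$ is continuous on finite-dimensional subspaces, $U(c)=c$, and $c\mapsto U(X+c)$ is an increasing bijection of $\mathbb R$ for every $X$.

**Axiom B5 (strict diversification):** $U$ is quasiconcave. If $X\sim Y\sim(X+Y)/2$, then $Y=tX+b$ or $X=tY+b$ for some constants $t\ge0$ and $b$.

As in Grechuk et al.,$^{(4)}$ *constant risk aversion* means invariance under positive affine transformations, that is, $U(tX+b)=tU(X)+b$ for $t>0$.

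## 3. DIRECTION FIELDS THAT PRESERVE LINES

Given an open ball $B$ and a nonempty open convex cone $\mathcal C$, a *$\mathcal C$-chord* is the intersection of $B$ with a line whose direction is in $\mathcal C$.

**Proposition 1:** Let $3\le\dim H<\infty$, let $\Theta$ be an open subset of an affine space with direction space $H^*$, and let $y:\Theta\to H\setminus\{0\}$ be continuous. Suppose that

(a) the lines $\mathbb Ry(p)$ cover a nonempty open subset of $H$;

(b) every point of $\Theta$ lies in a ball $B\subseteq\Theta$ for which there is a cone $\mathcal C$ such that the values of $y$ on each $\mathcal C$-chord span at most two dimensions;

(c) every point of $\Theta$ lies on a $C^1$ hypersurface to which $y$ is everywhere normal.

Then, on some nonempty open set, $y$ is proportional to the nonzero gradient of a quadratic polynomial, and the values of this gradient span at least three dimensions.

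*Proof.* See the Appendix.

## 4. PREFERENCES WITH TWO FUNDS

In Sections 4.1 and 4.2, we assume $n\ge4$, B1, B2, and the two-fund property.

### 4.1 Planes of demand

If $p$ is a positive multiple of $\nabla U(X)$, then B1 and B2 give

$$p\cdot Y>p\cdot X\quad\text{whenever } Y\succeq X,\ Y\ne X. \tag{2}$$

Hence $X\mapsto(\nabla U(X)/|\nabla U(X)|,U(X))$ is injective. By invariance of domain, its inverse $x(p,u)$ is continuous on an open set. Extend it by $x(tp,u)=x(p,u)$ for $t>0$. By (2), the expenditure $h(p,u)=p\cdot x(p,u)>0$ has gradient $x(p,u)$ in $p$.

Let $\Theta$ be the open cone of prices $p$ for which $x(p,\cdot)$ is defined on some interval $[u_1,u_2]$ and has linearly independent values at its ends. For $p\in\Theta$, the two-fund property in the market $(\mathcal E,p)$ places all $x(p,u)$ in one plane $P(p)$, which depends continuously on $p$. Let $\xi(p)$ span $P(p)\cap\ker p$.

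For fixed $u$, an open set of prices corresponds to an open piece of an indifference surface. This surface is transversal to rays by B1. Therefore,

$$\bigcup_{p\in O}P(p)\ \text{ has nonempty interior for every nonempty open } O\subseteq\Theta. \tag{3}$$

A line $p+sv$ is *transversal* at $s$ if $v\cdot\xi(p+sv)\neq0$. Equivalently, $X\mapsto(p\cdot X,v\cdot X)$ maps $P(p+sv)$ bijectively onto $\mathbb R^2$. Denote the inverse by $T_s:\mathbb R^2\to\mathcal E$. The planes at two transversal points $s,s'$ meet only at zero exactly when $T_s-T_{s'}$ is injective.

**Proposition 2:** If $p_0\in\Theta$ and $v_0\cdot\xi(p_0)\ne0$, there are a ball $B\ni p_0$ and a cone $\mathcal C\ni v_0$ such that every $\mathcal C$-chord is transversal and has the following properties.

(a) For each $z\in\mathbb R^2$, the points $T_sz$ are collinear.

(b) Either the planes along the chord lie in one three-dimensional subspace (the chord is *flat*), or all differences $T_s-T_{s'}$ are multiples of one injective map.

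*Proof.* Choose $u_1,u_2$ for $p_0$ as in the definition of $\Theta$. At $p=p'=p_0$ and $v=v_0$, the ratio

$$\frac{v\cdot x(p',u)}{p\cdot x(p',u)}$$

takes different values at $u_1$ and $u_2$. For all $p,p'$ near $p_0$ and $v$ near $v_0$, its denominator is positive and its range over $[u_1,u_2]$ contains a fixed open interval $I$. Choose $B$ and $\mathcal C$ accordingly, small enough to preserve transversality.

Fix a chord $p+sv$, with $p\in B$, and $a\in I$. For each $s$, some $x(p+sv,u)$ is a positive multiple of $T_s(1,a)$. This outcome lies in $M=\ker(v-ap)$, where $p+sv=(1+sa)p$. By (2), it is optimal in the market $(M,p)$, which does not depend on $s$. Thus the points $T_s(1,a)$ lie in a plane. Since they also satisfy $p\cdot X=1$, they are collinear.

With $\Delta_s=T_s-T_0$, this says that $\Delta_sz\wedge\Delta_{s'}z=0$ for $z=(1,a)$, $a\in I$. The expression is homogeneous and quadratic in $z$, so it vanishes identically, proving (a).

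If some $\Delta_{s'}$ is injective, then $\Delta_sz\in\mathbb R\Delta_{s'}z$ for all $z$, and each $\Delta_s$ is a multiple of $\Delta_{s'}$. Otherwise, all $\Delta_s$ have rank at most one. Taking $z$ outside two kernels shows that the nonzero ones have the same range, so the chord is flat. $\square$

### 4.2 A common fund

Fix a ball $B_0\subseteq\Theta$ on which the same $u_1,u_2$ can be used, and put

$$\theta(p)=h(p,u_2)/h(p,u_1).$$

The gradient $\nabla\theta(p)$ is nonzero, lies in $P(p)$, and is annihilated by $p$. Hence it is a multiple of $\xi(p)$.

**Proposition 3:** There is a segment in $B_0$ on which $\theta$ is not monotone.

*Proof.* Otherwise, $\theta$ is both quasiconvex and quasiconcave. Its level set through $p$ is then $B_0\cap\xi(p)^\perp$, and the direction of $\xi$ is constant on that set.

Take three successive points $p_0,p_*,p_1$ on a chord in $B_0$ given by Proposition 2, with corresponding vectors $\xi_0,\xi_*,\xi_1$. Let $p\in\xi_0^\perp$ be near $p_0$, and let $p'\in\xi_1^\perp$ be near $p_1$. The segment $[p,p']$ crosses $\xi_*^\perp$ at a price whose plane contains $\xi_*$. Let $Y\in P(p)$ and $Y'\in P(p')$ be the points at which both $p$ and $p'$ take the same values as at $\xi_*$. By Proposition 2(a), $\xi_*-Y$ and $\xi_*-Y'$ are linearly dependent.

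Write $h(p)=h(p,u_1)$ and $\varphi(p)=p\cdot\xi_*/h(p)$. Since $P(p)$ is spanned by $\nabla h(p)$ and $\xi_0$,

$$\xi_*-Y\equiv\xi_*-\frac{p\cdot\xi_*}{h(p)}\nabla h(p)=h(p)\nabla\varphi(p)\pmod{\xi_0}.$$

The same calculation applies at $p'$. Thus $\nabla\varphi(p)$ and $\nabla\varphi(p')$ are dependent modulo $\Lambda=\operatorname{span}(\xi_0,\xi_1)$. Either all $\nabla\varphi(p')$ lie in $\Lambda$, or, for one fixed $p'$, all $\nabla\varphi(p)$ lie in $\Lambda+\mathbb R\nabla\varphi(p')$.

In either case, on an open piece of one of the two level sets, $\nabla\varphi$ stays in a subspace $S\supseteq\Lambda$ of dimension at most three. Since $n\ge4$, there is a nonzero $v\in S^\perp$. Choose $p$ in this piece, not proportional to $v$. For small $s$, the price $p+sv$ stays in the piece, and $\varphi(p+sv)$ is a nonzero constant. Hence $h(p+sv)$ is affine in $s$ and equals $(p+sv)\cdot x(p,u_1)$. By (2), $x(p+sv,u_1)=x(p,u_1)$. This is impossible, because $\nabla U$ has only one direction at that outcome. $\square$

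**Proposition 4:** On some nonempty open subset of $B_0$, all planes $P(p)$ contain the same vector $e\ne0$.

*Proof.* By Proposition 3, the derivative of $\theta$ takes both signs along some segment in $B_0$. This persists for nearby segments. We can therefore choose $B\subseteq B_0$ and $\mathcal C$ in Proposition 2 so that every $\mathcal C$-chord, when extended, reaches a nontransversal point in $B_0$. We claim that

$$P(p)\cap P(p')\neq\{0\}\quad\text{if }p,p'\in B,\quad p'-p\in\mathcal C. \tag{4}$$

Suppose (4) fails. Then it fails on an open set of pairs. For rational $s_1<s_2$, consider the pairs for which $p+[s_1,s_2](p'-p)$ lies in $B_0$ and $P$ is constant on it. They form a locally closed set. This set has empty interior, since otherwise $P$ would be constant on an open set, contrary to (3). By Baire's theorem, (4) fails for a pair whose line contains no interval in $B_0$ on which $P$ is constant.

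Put $v=p'-p$ and $\Delta=T_1-T_0$. Then $\Delta$ is injective. Let $J\supseteq[0,1]$ be the maximal interval on which $p+sv$ lies in $B_0$ and is transversal. We show that

$$T_s=T_0+t(s)\Delta\quad\text{for all }s\in J. \tag{5}$$

The set of points near which (5) holds is open, and it is nonempty by Proposition 2. Apply Proposition 2 at a limit point of this set in $J$. The resulting chord contains an interval on which (5) holds with nonconstant $t$. It is therefore not flat, and (5) extends over it. Thus the set is also closed in $J$, proving (5).

Let $s$ approach a nontransversal endpoint of $J$ in $B_0$, along a sequence on which $t(s)$ converges in $[-\infty,\infty]$. If the limit is finite, the limiting plane is transversal, a contradiction. If it is infinite, the limiting plane is the range of $\Delta$, which is annihilated by both $p$ and $v$. This contradicts $h>0$ and proves (4).

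By (3), choose $p,p'$ as in (4) with different planes. They meet in a line $\mathbb Re$ and span a three-dimensional space $S$. For $p''\in B\cap(p'+\mathcal C)$, the plane $P(p'')$ meets both of them nontrivially. Hence it contains $e$ or lies in $S$. The set of such $p''$ whose plane omits $e$ is open, so it is empty by (3). $\square$

**Proposition 5:** For each connected component $\Theta_0$ of $\Theta$, there are $e\ne0$ and an invertible symmetric map $L:\mathcal E^*\to\mathcal E$ such that

$$P(p)=\operatorname{span}(e,Lp)\quad\text{for all }p\in\Theta_0. \tag{6}$$

*Proof.* Proposition 4 gives an open cone $O\subseteq\Theta_0$ on which $\theta$ is defined and the planes share a vector $e$. After shrinking $O$ and possibly changing the sign of $e$, we have $p\cdot e>0$ on $O$.

Apply Proposition 1 to the slice $\{p\in O:p\cdot e=1\}$, with $H=\mathcal E/\mathbb Re$ and $y=\nabla\theta$ modulo $e$. Condition (a) follows from (3), and the level sets of $\theta$ give (c). For (b), use Proposition 2 with $v_0\cdot e=0$. All planes contain $e$, so the chords are flat.

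The resulting polynomial is the restriction to the slice of a quadratic form $\frac12p\cdot Lp$. Thus (6) holds on an open set, and (3) gives $\operatorname{Im}L+\mathbb Re=\mathcal E$. If $L$ is singular, its range is a hyperplane omitting $e$, and its kernel does not annihilate $e$. Replacing $Lp$ by $Lp+(p\cdot e)e$ then makes $L$ invertible without changing (6).

Let $G$ be the interior of the subset of $\Theta_0$ where (6) holds. It remains to show that $G$ is closed in $\Theta_0$. Take $B,\mathcal C$ from Proposition 2 at a limit point $p_0$ of $G$, and define the open set

$$R=B\cap\big((G\cap B)+(\mathcal C\cup-\mathcal C)\big).$$

Let $p'\in R$ with $Lp'\notin\mathbb Re$. For a nonempty open set of $p\in G\cap B$, the prices $p,p'$ lie on a $\mathcal C$-chord and $e,Lp,Lp'$ are independent. Near $p$, the planes along this chord are distinct and contain $e$. Hence the chord is flat, and

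$$P(p')\subseteq\operatorname{span}(e,Lp,Lp').$$

Since $n\ge4$, varying $p$ gives $P(p')=\operatorname{span}(e,Lp')$.

No $p'\in R$ can satisfy $Lp'\in\mathbb Re$. Otherwise, approaching it along $p'+\varepsilon v$ would give $P(p')=\operatorname{span}(e,Lv)$ for every $v$ with $Lv\notin\mathbb Re$. Thus $R\subseteq G$.

Finally, a point of $B\cap(p_0+\mathcal C)$ belongs to $p+\mathcal C$ for $p\in G$ sufficiently near $p_0$. It therefore belongs to $G$, and so $p_0\in R\subseteq G$. $\square$

### 4.3 Main result

**Definition 2:** Under B1 and B2, the *expansion path* through $X$ is the connected component containing $X$ of the set where $\nabla U$ is a positive multiple of $\nabla U(X)$. The *wealth-effect region* $\mathcal N$ consists of the outcomes whose expansion path is not contained in a ray from the origin.

The set $\mathcal N$ is open by continuity of $x(p,u)$. It is empty for a homothetic preference.

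**Proposition 6:** Let $n\ge4$, and let $\succeq$ satisfy B1 and B2. Then (a) implies (b). If B3 also holds, they are equivalent.

(a) $\succeq$ has the two-fund property.

(b) For each connected component of $\mathcal N$, there are a linear form $\ell$ and a nondegenerate quadratic form $q(X)=QX\cdot X$, with $Q$ symmetric, such that throughout the component, $\ell$ and $QX$ are independent and

$$\nabla U(X)\in\operatorname{span}(\ell,QX). \tag{7}$$

In particular, $U$ is locally a function of $\ell\cdot X$ and $q(X)$ there.

*Proof.* Suppose (a) holds. The gradient maps a component of $\mathcal N$ into a component of $\Theta$. Take $e,L$ from Proposition 5, and put $Q=L^{-1}$ and $\ell=Qe$. For $p=\nabla U(X)$, (6) shows that $p,\ell$ are independent and $QX\in\operatorname{span}(\ell,p)$. This proves (7) when $X\notin\mathbb Re$. If the component contained some $X\in\mathbb Re$, applying (7) to $X+\varepsilon Z$ would give $p\in\operatorname{span}(\ell,QZ)$ for every $Z\notin\mathbb Re$. Then $p\in\mathbb R\ell$, a contradiction. Thus (b) holds.

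Now suppose (b) and B3 hold. Every upper contour set has recession cone $\overline{\mathcal X}$. By (2), each gradient is strictly positive on $\overline{\mathcal X}\setminus\{0\}$, so its sublevel sets in $\overline{\mathcal X}$ are compact. Consequently, every expansion path meets every indifference set. Also, if (1) with $c=0$ has a solution for one $w>0$, it has a unique solution $X(w)$ for every $w>0$, continuous in $w$.

If some $X(w)$ lies outside $\mathcal N$, its expansion path is its whole ray, and one fund suffices. Otherwise, all $X(w)$ lie in one component of $\mathcal N$.

In this case, the coefficient of $QX$ in (7) is nonzero. Indeed, $U$ is locally constant on the manifold where $\ell$ and $q$ are constant, so $\nabla U(X)\in\mathbb R\ell$ would contradict (2). Put $N=M\cap\ker\pi\cap\ker\ell$. The first-order condition gives

$$QX(w)\cdot Z=0\quad\text{for all }Z\in N. \tag{8}$$

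No nonzero $Z\in N$ is $Q$-orthogonal to $M$. For such a $Z$, both $\ell$ and $q$, and hence $U$, would be constant on a segment $X(w)+tZ$, contrary to B2. Thus (8) imposes $\dim N\ge\dim M-2$ independent conditions on $M$, and (a) follows. $\square$

### 4.4 Investors with sure income

When income also varies, the classification becomes global, the quadratic form becomes a variance, and differentiability is unnecessary.

**Proposition 7:** Let $4\le\dim\mathcal E\le\infty$, and let $\succeq$ satisfy B4 and B5. It has the extended two-fund property if and only if at least one of the following holds.

(a) $\succeq$ is constant risk averse.

(b) $U(X)=V(\ell\cdot X,\sqrt{q(X)})$, where $\ell$ is linear with $\ell\cdot1=1$, $q$ is a nonnegative quadratic form vanishing exactly on constants, and $V$ is strictly increasing in its first argument and strictly decreasing in its second.

If (b) holds and (a) fails, then $\ell$ is unique and $q$ is unique up to a positive factor.

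*Proof.* Under (b), a solution of (1) minimizes $q$ along $N=M\cap\ker\pi\cap\ker\ell$. Since $q$ is positive definite on $N$, all solutions lie in its $q$-orthogonal complement in $M$, which has dimension at most two.

Under (a), the solution sets do not depend on $c$ and are positively homogeneous in $w$. If $1\notin M$, B5 makes the solutions unique, and those for $w=\pm1$ suffice. If $1\in M$, solutions exist only when $\pi\cdot1\neq0$, and the solution sets differ by constants. By B5, they lie in the span of $1$ and one outcome.

For necessity, suppose (a) fails, and first let $\mathcal E$ be finite-dimensional. Write $\mathcal E=\mathbb R1\oplus H$, and define $\delta_u:H\to\mathbb R$ by

$$u+\delta_u(Y)+Y\sim u.$$

This function is convex in $Y$, jointly continuous, and zero at $Y=0$. By B5, each set $\{Y:\zeta\in\partial\delta_u(Y)\}$ lies in a ray from the origin. In particular,

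$$\delta_u\text{ is not affine on any segment with }0\text{ in its interior.} \tag{9}$$

Fix $\zeta,v\in H^*$. Consider the market $M=\{Y+\zeta\cdot Y:Y\in H\}$ with price $v\cdot Y$. If $\zeta+sv\in\partial\delta_u(Y)$, the subgradient inequality shows that $Y+\zeta\cdot Y$ is optimal for $w=v\cdot Y$ and $c=u+\delta_u(Y)-\zeta\cdot Y$. Hence

$$\dim\operatorname{span}\{Y:\ v\cdot Y\ne0,\ \zeta+sv\in\partial\delta_u(Y)\text{ for some }s,u\}\le2. \tag{10}$$

We construct a field $y$ for Proposition 1 in each of two cases.

*Case 1: some $\delta=\delta_u$ is not positively homogeneous.* Let $\delta^*$ be its conjugate, and let $\Theta$ be the set of $\zeta$ for which $\partial\delta^*(\zeta)$ is nonempty, compact, and omits zero. Let $y(\zeta)$ be the unit vector of the ray containing this set. By standard subdifferential theory (Sections 23–24 of Rockafellar$^{(17)}$), $\Theta$ is open, $y$ is continuous, and the level sets of $\delta^*$ in $\Theta$ are $C^1$ hypersurfaces with normal $y$.

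The rays on which $\delta$ is nonlinear form a nonempty open cone. On any such ray, choose a supporting line whose slope lies strictly between the initial and limiting slopes. Extend this slope to a subgradient $\zeta$ by the Hahn–Banach theorem. Then $\zeta\in\Theta$, and $y(\zeta)$ points along the chosen ray.

*Case 2: all $\delta_u$ are positively homogeneous.* They are support functions of compact convex sets $C_u$. These sets increase with $u$, because $u+t\delta_u(Y)$ increases with $u$ for every $t>0$. By B5, each boundary point has a unique unit normal, so each $C_u$ has nonempty interior and a $C^1$ boundary. Since (a) fails, $C_u\ne C_{u'}$ for some $u<u'$. Put $\Theta=(\operatorname{int}C_{u'})\setminus C_u$.

By continuity, each $\zeta\in\Theta$ lies on $\partial C_t$ for some $t\in[u,u']$. Its normal $y(\zeta)$ does not depend on the choice of $t$, since the sets are nested. The map $y$ has a closed graph and is therefore continuous. Every direction $Y$ with $\delta_u(Y)<\delta_{u'}(Y)$ occurs. To see this, take $t$ with $\delta_t(Y)$ strictly between these values, and let $\zeta$ maximize $\zeta\cdot Y$ on $C_t$. Then $\zeta\notin C_u$, and uniqueness of normals gives $\zeta\notin\partial C_{u'}$.

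In both cases, (10) supplies condition (b) of Proposition 1. We obtain an open set $O$ and a map $F(\zeta)=L\zeta+k$, with $L$ symmetric, whose values span at least three dimensions. Each $\zeta\in O$ is a subgradient of some $\delta_u$ at a nonzero multiple of $F(\zeta)\ne0$. We claim that, for all $u$ and $Y\ne0$,

$$\zeta'\in\partial\delta_u(Y)\quad\Longrightarrow\quad F(\zeta')\in\mathbb RY. \tag{11}$$

Assume $F(\zeta')\ne0$. For $\zeta$ in a dense open subset of $O$, the vectors $F(\zeta),F(\zeta')$ are independent, and $v=\zeta'-\zeta$ annihilates neither $Y$ nor $F(\zeta)$. Applying (10) to this line gives $Y\in\operatorname{span}(F(\zeta),F(\zeta'))$. Varying $\zeta$ proves (11).

Taking a nonzero $Y\in\operatorname{Im}L$ in (11) shows that $k\in\operatorname{Im}L$. Thus $F(\zeta)=L(\zeta-\zeta_0)$ for some $\zeta_0$. If $L$ were singular, all subgradients of $\delta_u-\zeta_0$ outside $\operatorname{Im}L$ would lie in $\ker L$. This function would then be constant along $\operatorname{Im}L$, contradicting (9) by continuity.

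Put $Q=L^{-1}$ and $q(Y)=QY\cdot Y$. By (11), the subgradients of $\delta_u-\zeta_0$ at $Y\neq0$ are multiples of $QY$. If $q(Y)=0$, the function vanishes on $\mathbb RY$, again contradicting (9). Hence $q$ is definite, and we may take it to be positive. Integration along curves on its ellipsoids gives

$$\delta_u(Y)=\zeta_0\cdot Y+g_u\big(\sqrt{q(Y)}\big).$$

Each $g_u$ is strictly increasing by convexity and (9). Setting $\ell\cdot(b+Y)=b-\zeta_0\cdot Y$ and $q(b+Y)=q(Y)$ proves (b).

In any representation (b), the corresponding map $Q^{-1}(\zeta-\zeta_0)$ is pointwise proportional to $F(\zeta)$ on $O$. Two affine bijections with this property differ by a constant factor. This proves uniqueness.

If $\mathcal E$ is infinite-dimensional, choose $X_0$ such that (a) fails on $\operatorname{span}(1,X_0)$. Apply the result to every finite-dimensional subspace of dimension at least four containing $1$ and $X_0$, with $q(X_0)=1$. Uniqueness makes the forms consistent, and $V(m,d)=U(m+d(X_0-\ell\cdot X_0))$ on all these subspaces. $\square$

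### 4.5 Discussion

The necessity part of Proposition 6 uses only complete markets and markets lacking one security. The latter are essential, and so is the fourth state.

**Example 1 (three states):** On the positive orthant, consider the preference with expenditure function

$$h(p,u)=u\prod_ip_i^{\alpha_i}+u^2\prod_ip_i^{\beta_i},\qquad u>0,$$

where $\alpha\ne\beta$ are strictly positive probability vectors. It satisfies B1–B3 and needs only two funds in complete markets. For $n=3$, it has the two-fund property, but Proposition 6(b) fails if no coordinate of $\alpha\times\beta$ vanishes.

*Detail.* The plane $P(p)$ is spanned by $(\alpha_i/p_i)_i$ and $(\beta_i/p_i)_i$. For $n=3$, incomplete markets have dimension at most two. Condition (7) would force the planes to share the vector $e=Q^{-1}\ell$. Then $\sum_i(\alpha\times\beta)_ip_ie_i=0$ on an open set, giving $e=0$. $\square$

The form $q$ in Proposition 6 is not asserted to be definite, and the forms may differ between components. Axiom B5 excludes preferences with additional flat directions, such as those based on mean absolute deviation. Neither proposition treats three or more funds.

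## 5. APPLICATIONS

### 5.1 Rational choice under risk

Under B4 and B5, a monotone, constant risk averse $U$ is the negative of a coherent risk measure. When probabilities are given, monotonicity leaves no other possibility.

**Proposition 8:** Let $\succeq$ be continuous and law invariant on $\mathcal L^2$ of an atomless probability space, and let it satisfy B4 and B5. It has the extended two-fund property if and only if it is constant risk averse or $U(X)=V(E[X],\sigma(X))$. If it is also monotone, it has this property if and only if $-U$ is a coherent risk measure.

*Proof.* Sufficiency follows from Proposition 7. For necessity, suppose constant risk aversion fails. By continuity, it fails on the outcomes measurable with respect to some partition into $N\ge4$ equally likely events. By uniqueness in Proposition 7, $\ell$ and $q$ on this space are invariant under permutations. They are therefore the mean and a multiple of the variance.

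The same holds on every refinement into equally likely events, with the same $V$ after normalizing $q=\sigma^2$. Continuity and law invariance extend the representation to $\mathcal L^2$.

There are outcomes with mean zero, variance one, and infimum arbitrarily close to zero. Monotonicity would therefore give $V(0,1)\ge0=V(0,0)$, a contradiction. This last step is the obstruction described by Grechuk et al.$^{(4)}$ $\square$

In particular, a monotone mean-deviation model satisfying B4 and B5 has the extended two-fund property exactly when $V(m,d)=m-\rho d$ for a constant $\rho>0$.

### 5.2 Choice among positive outcomes

The next result allows ambiguity and state dependence.

**Proposition 9:** Let $U$ be real analytic on the positive orthant of $\mathbb R^n$, $n\ge4$, and satisfy B1–B3. It has the two-fund property if and only if it is homothetic. In that case, one fund suffices.

*Proof.* Sufficiency is immediate. If $\mathcal N$ is empty, every ratio $h(p,u_2)/h(p,u_1)$ has zero gradient. The upper contour sets are then dilates of one another, which is homotheticity.

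Otherwise, take $\ell,Q$ from Proposition 6. For $Y,Z\in\ker\ell$, define

$$AX=(QY\cdot X)Z-(QZ\cdot X)Y.$$

By (7) and analyticity, $\nabla U(X)\cdot AX=0$ on the whole orthant. The flow $e^{tA}$ preserves $U$, so by B3 it never leaves the orthant. Since this holds for both signs of $t$, the matrix $A$ is diagonal. It has trace zero and rank at most two, so it is a multiple of one of finitely many matrices. But for fixed $Y\neq0$, these matrices form a linear space of dimension $n-2\ge2$, a contradiction. $\square$

Without analyticity, the homothetic and linear-quadratic regimes can coexist, so Proposition 6 must be stated by components.

**Example 2 (mixed preference):** On the positive orthant, let $m$, $\sigma^2$, and $G$ be the mean, variance, and geometric mean under equal weights. Put $\tau=\sigma^2/(\eta m)^2$. Let $\chi$ be smooth, equal to one on $[0,1]$ and zero on $[2,\infty)$, and let $\psi\ne0$ be smooth with compact support in $(0,1)$. Define $U(X)$ as the solution $u>0$ of

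$$\Big[G+\chi(\tau)\Big(m-\frac{\sigma^2}{2m}-G\Big)\Big]\big[1+\varepsilon\psi(\tau)\sin\log u\big]=u.$$

For small $\eta>0$, and then small $\varepsilon>0$, this preference is monotone, satisfies B1–B3, and has the two-fund property, but it is not homothetic.

*Detail.* On the slice $m=1$, we have $G=1-\sigma^2/2+O(\sigma^3)$. Both modifications of $G$ are thus compactly supported and small in $C^2$ on that slice, uniformly in $u$, and they preserve the stated axioms. The region $\mathcal N$ is nonempty and lies in $\{0<\tau<1\}$. There, $U$ depends only on the mean and second moment, so Proposition 6 applies. $\square$

## APPENDIX

### Proof of Proposition 1

Write $[y]$ for the line spanned by $y$.

*Step 1: three independent values.* Call a point *rich* if it has no neighborhood whose image under $y$ is covered by countably many planes. By the Lindelöf property, the values at all other points are covered by countably many planes. Hence (a) gives a rich point $p_0$, and every neighborhood of $p_0$ contains a rich point $p_1$ with $[y(p_1)]\ne[y(p_0)]$.

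Take $B,\mathcal C$ from (b) at $p_0$. Choose $b\in B\cap(p_0-\mathcal C)$, and then such a point $p_1\in B\cap(b+\mathcal C)$. For some $i\in\{0,1\}$, we have $[y(p_i)]\ne[y(b)]$. Choose $o\in B\cap(p_i+\mathcal C)$ with $[y(o)]\ne[y(b)]$. Richness gives a point $a\in B$ near $p_i$ such that

$$a-b\in\mathcal C,\qquad o-a\in\mathcal C,\qquad y(b),y(a),y(o)\text{ are independent}. \tag{A.1}$$

Move $b$ toward $a$ as far as $[y]$ stays constant. Then (A.1) still holds, and $[y]$ is not locally constant at $b$ on the line $ab$.

By continuity, there is $\tau\in(0,1)$ such that $[y((1-\tau)a+\tau o)]$ differs from both $[y(a)]$ and $[y(o)]$. Choose balls $B'\ni b$ and $O\ni o$ in $B$ so small that this condition and (A.1) persist when $b$ and $o$ vary in them. By (b), $B'$ misses every line $ao'$ with $o'\in O$.

*Step 2: restriction to an affine plane.* Fix $o'\in O$ and $z_0\in B'$, and let $\Pi$ be the affine plane through $z_0,a,o'$. Put $k=(1-\tau)a+\tau o'$. Then $y(k)=\lambda y(a)+\mu y(o')$ with $\lambda\mu\ne0$. The lines joining points of $\Pi\cap B'$ to $a$, $k$, and $o'$ all have directions in $\mathcal C$.

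Modulo $\operatorname{span}(y(a),y(o'))$, the direction of $y$ is constant along the lines through $a$ and along those through $o'$. It is therefore constant on $\Pi\cap B'$, where we can write

$$z=\frac{z_0+\alpha a+\beta o'}{1+\alpha+\beta},\qquad [y(z)]=[y(z_0)+f\,y(a)+g\,y(o')].$$

The lines through $o'$ show that $f$ depends only on $\alpha$. Those through $a$ show that $g$ depends only on $\beta$. Those through $k$ give Pexider's equation

$$\mu f(\alpha)-\lambda g(\beta)=j(\tau\alpha-(1-\tau)\beta)$$

for a continuous function $j$, on a connected open set. Taking the mixed derivative in the sense of distributions gives $j''=0$. Thus $f$ and $g$ are linear, with slopes both zero or both nonzero.

Consequently, either $[y]$ is constant on $\Pi\cap B'$, or $[y]=[F_\Pi]$ there for an affine map $F_\Pi:\Pi\to H$ whose values span three dimensions. In the latter case, normalize it by $F_\Pi(a)=y(a)$.

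*Step 3: one affine map.* By the choice of $b$, for all $z$ near $b$ the direction $[y]$ is nonconstant on the part of the line $az$ in $B'$. The second alternative of Step 2 therefore holds for the plane through $z,a,o'$.

The value $F(z)=F_\Pi(z)$ does not depend on $o'$. Indeed, two candidate maps restricted to the line $az$ have the forms

$$(1-t)c_i\,y(z)+t\,y(a),\qquad i=1,2.$$

They are proportional for small $t$, which forces $c_1=c_2$.

Near $b$, the map $F$ is affine along every line meeting $O$. On a smaller neighborhood, it is thus affine in every direction from an open cone. Using a basis from that cone shows that $F$ is a polynomial. Its second directional derivatives vanish on an open set of directions, so $F$ is affine. Its values span at least three dimensions, because it agrees locally with $F_\Pi$ on $\Pi$.

*Step 4: symmetry.* Regard $F$ as a differential one-form, and let $\omega=dF$, which is constant. A hypersurface from (c) is an integral hypersurface of this nonvanishing smooth form, and hence is smooth. Both $F$ and $\omega$ vanish on its tangent spaces. Thus $F(p)\wedge\omega=0$ throughout an open set.

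For a nonzero two-form $\omega$, the solutions $Y$ of $Y\wedge\omega=0$ span at most two dimensions. Therefore $\omega=0$, and $F$ is the gradient of a quadratic polynomial. $\square$
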